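# Lambda-Skip Control: one gain per layer undoes rank collapse and interpolates at optimal depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank collapse, in which the tokens of a deep sequence model merge into one vector, can be slowed by multiplying the skip connection by a scalar $\lambda$. Arangath Joseph et al. suggested reading this scalar as a control gain. This paper determines how much the gain can control. We repeat a single frozen causal layer with LayerNorm, either softmax attention or a selective State Space Model (SSM), and let only $\lambda$ vary with depth. Take almost any weights whose value matrix has real spectrum, and almost any data set with $T$ tokens in dimension $d$. We prove that a bounded schedule of $(d-1)T+C$ gains maps the data exactly to arbitrary targets in a fixed region of the sphere. The constant $C$ does not depend on the number of sequences, and fewer than $(d-1)T$ layers fail for almost every target. For attention, the region is any compact subset of a fixed open hemisphere. For SSMs it is a cap, and tokens are matched up to sign. The proof drives the whole data set to exact rank collapse, perturbs the gains, and magnifies the result. We also show that the gains realize every next-token map of bounded context on a finite vocabulary, and that they make one frozen attention head a universal approximator of causal maps.

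## 1 Introduction

In a deep stack of attention layers, token representations tend to converge to a common vector (Dong et al., 2021). This *rank collapse* limits what the network can express. Much of the literature asks which architectural components slow it down.

Arangath Joseph et al. (2024) studied the *lambda-skip connection*, which multiplies the skip path by a real number $\lambda$, in a framework covering both transformers and SSMs. They bound the collapse metric from below over finitely many layers when $|\lambda|$ is large. They also train a separate $\lambda$ in each layer, and they propose a control-theoretic study of this parameter.

The first question about a control input is which states it can reach. Here one might expect very few. The input is a single number shared by all coordinates, tokens and sequences. If the weights are tied, there is not even a second block to alternate with.

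We show that this input controls the entire data set, and does so as efficiently as dimension counting permits. Our contributions are the following.

- **Exact interpolation at optimal depth.** One frozen layer interpolates almost every data set at a cost of one layer per prescribed real number, up to an additive constant (Theorem 4.1 and Proposition 4.6). This holds for attention and for selective SSMs.
- **Finite vocabularies.** The same holds for sequences over a finite vocabulary, with at most twice the depth (Theorem 4.2).
- **Universal approximation.** For attention, the gains approximate every measurable causal map on a hemisphere (Theorem 4.3).
- **Rank collapse.** Bounded schedules can make all sequences exactly orthonormal, and periodic schedules avoid collapse at infinite depth (Corollary 4.4).
- **The role of the spectrum.** These results assume that the value matrix has real spectrum. Without this, exact control fails on an open set of weights (Proposition 4.7). Gaussian layers remain controllable on a subspace of dimension about $\sqrt{2d/\pi}$ (Corollary 4.5).

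## 2 Related Works

**Rank Collapse.** Dong et al. (2021) proved collapse for pure attention, and Wu et al. (2024) analyzed masks and LayerNorm. Karagodin et al. (2024) and Rodríguez Abella et al. (2024) relate the limits of causal attention to the eigenvectors of the value matrix. In these works collapse occurs in the limit of infinite depth. We produce it exactly in finitely many layers and then use it.

**Skip Connections.** Scalar weights on the skip path or the residual branch were studied as aids to optimization by He et al. (2016) and Bachlechner et al. (2020). Their interpretation as control gains is due to Arangath Joseph et al. (2024); see also Amo Alonso and Pavone (2026).

**Controllability and Interpolation.** Cuchiero et al. (2020) interpolate with five fixed vector fields and one scalar control for each. Agrachev and Letrouit (2024) use two generic equivariant vector fields. The closest work is by Marcotte and Bruna (2026), who fix a finite family of attention blocks in advance and choose a block and a scalar gain at each layer. We remove the choice of block, include SSMs, and determine the depth up to an additive constant. Liu et al. (2026) also keep the transformer fixed, but encode the target in its embedding.

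With all weights trainable, Geshkovski et al. (2024) and Alcalde et al. (2025) use token clustering to interpolate. The latter obtain a parameter count that is optimal up to a constant factor. Our lower bound is the same dimension count as theirs.

**Techniques.** The collapse step is a nonlinear version of dead-beat control, in which a linear system is brought to rest by cancelling one mode at a time. Theorem 4.2 uses the eigenvector test of Hautus (1969) and the standard rank-raising argument for accessibility (Jakubczyk and Sontag, 1990). Theorem 4.3 uses Koenigs' linearization and a table look-up in the style of Yun et al. (2020).

## 3 Problem Setup

### 3.1 Sequence Model Architecture

A sequence consists of at most $N$ tokens $y_1,y_2,\dots$ on the unit sphere $\mathbb S^{d-1}$, with $d\ge2$. We write $q=d-1$.

**Main mechanism.** Fix $V,W\in\mathbb R^{d\times d}$. For $j\le i$, the mixing weights are

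$$
M_{ij}=\frac{\exp(y_i^\top Wy_j)}{\sum_{l\le i}\exp(y_i^\top Wy_l)}\quad\text{(attention)},\qquad
M_{ij}=\alpha^{i-j}\,y_i^\top Wy_j\quad\text{(selective SSM)},
$$

where $\alpha\in(0,1]$ is fixed. The second is the Mamba-2 mixer (Dao and Gu, 2024) with constant decay.

**Skip connection and LayerNorm.** The layer with gain $\lambda$ is

$$
\tilde y_i=\lambda y_i+V\sum_{j\le i}M_{ij}y_j,\qquad \Phi_\lambda(Y)_i=\tilde y_i/\|\tilde y_i\|. \tag{1}
$$

It is defined when no $\tilde y_i$ vanishes. This is the layer of Arangath Joseph et al. (2024) with a causal mixer, except that we keep a value matrix in the SSM as well. It satisfies $\Phi_\lambda(-Y)=-\Phi_\lambda(Y)$. The SSM layer also commutes with a sign change of any single token.

A *schedule* $(\lambda_1,\dots,\lambda_K)$ defines the network $\Phi_{\lambda_K}\circ\dots\circ\Phi_{\lambda_1}$. There are no MLPs, biases or gates, and $V,W$ are the same in every layer.

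**Weights.** When $V$ has real eigenvalues $v_0,\dots,v_q$ and a basis of unit eigenvectors $u_0,\dots,u_q$, we write $y=\sum_a y^au_a$. A sequence is *collapsed* if all its tokens are $\pm u_0$. For a collapsed sequence of length $i\le N$, define $m$ and $\rho$ by

$$m=M_{ii},\qquad \sum_{j\le i}M_{ij}y_j=\rho\, y_i.$$

Each takes finitely many values.

**Assumption 3.1.**

1. The eigenvalues of $V$ are real and $|v_0|>|v_1|>\dots>|v_q|>0$.
2. We have $m\ne0$ and $v_am\neq v_0\rho$ for every $a\ge1$, every value of $m$ and every value of $\rho$.
3. For $2\le i\le N$ and collapsed $(y_1,\dots,y_{i-1})$, the weight $M_{ii}$ is a nonconstant function of $y_i$ on the unit circle of $\operatorname{span}(u_0,u_1)$.

The assumption holds for almost every $(V,W)$ such that $V$ has real spectrum (Lemma A.1). It places no bound on the size of the weights. For the SSM, replacing $(V,W)$ by $(-V,-W)$ leaves the layer unchanged, so we take $u_0^\top Wu_0>0$.

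### 3.2 Problem Statement

A causal network gives equal outputs on equal prefixes. We therefore index a data set by its *prefix tree* $\mathcal T$, a rooted tree with $T$ nodes whose paths from the root are the sequences. The root is the common start token. For example, $n$ sequences of length $N$ that share only this token have $T=1+n(N-1)$.

A data set is a point $\mathbf Y=(y_\nu)$ of $\mathcal X=(\mathbb S^{d-1})^{\mathcal T}$, a manifold of dimension $qT$. The layer acts along each path.

Targets will lie in

$$
B_R=\{y\in\mathbb S^{d-1}: y^0>0,\ |y^a|\le Ry^0\text{ for all }a\ge1\}.
$$

These sets exhaust the open hemisphere $\mathbb H=\{y^0>0\}$. We call $R>0$ *admissible* if $M_{ij}>0$ for all $j\le i$ whenever all tokens lie in $B_R$. Every $R$ is admissible for attention. For the SSM, $R$ is admissible when $y^\top Wy'>0$ on $B_R\times B_R$, which holds for small $R$.

A schedule *steers* $\mathbf Y$ to $\mathbf Z$ if the network is defined at $\mathbf Y$ and outputs $\mathbf Z$. For the SSM we require this only up to the sign of each token, which does not affect rank or singular values. We ask which targets can be reached, and at what depth.

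## 4 Lambda-Skip Connection: necessary and sufficient depth for exact control

### 4.1 Lambda-Skip Connection: sufficient to steer a data set

**Theorem 4.1 (Exact interpolation).** *Let Assumption 3.1 hold and let $R$ be admissible. There are constants $C$ and $\Lambda$, depending only on the layer, $N$ and $R$, with the following property. For every prefix tree, almost every $\mathbf Y\in\mathcal X$ can be steered to every $\mathbf Z\in B_R^{\mathcal T}$ by a schedule with*

$$K=(d-1)T+C,\qquad \max_k|\lambda_k|\le\Lambda.$$

*Proof outline.* Suppose that the $u_a$-coordinate vanishes on all ancestors of a node $\nu$. The gain $\lambda=-v_aM_{\nu\nu}$ then makes it vanish at $\nu$, and it stays zero afterwards. So $qT$ layers collapse the data set exactly.

The Jacobian of the output with respect to these $qT$ gains is triangular, and its diagonal is almost surely nonzero. Small changes of the gains therefore reach a full neighborhood of the collapsed state. A fixed number of further layers magnifies this neighborhood, however small, to cover $B_R^{\mathcal T}$. The complete proof is in Appendices A.2 and A.3. ∎

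The inputs range over the whole sphere, and the targets need not be distinct.

Text repeats its symbols, so it is not a generic point of $\mathcal X$. Let $\Sigma$ be a finite vocabulary. We embed the symbol $\sigma$ at position $i$ as $(e_\sigma+p_i)/\|e_\sigma+p_i\|$, with $e_\sigma,p_i\in\mathbb R^d$.

**Theorem 4.2 (Finite vocabularies).** *For almost every $(V,W,e,p)$ such that $V$ has real spectrum, the following holds for all admissible $R$. Every set of words of length at most $N$ with a common start symbol can be steered to every $\mathbf Z\in B_R^{\mathcal T}$ in $2(d-1)T+C$ layers, where $\mathcal T$ is its prefix tree.*

*Proof outline.* A Kalman rank condition shows that the first $qT$ layers reach an open subset of $\mathcal X$. Theorem 4.1 applies to almost every point of that subset. See Appendix A.4. ∎

In particular, fix distinct vectors $b_\sigma\in B_R$ and decode a token $y$ as $\arg\max_\sigma|\langle b_\sigma,y\rangle|$. Every next-token map of context at most $N$ is then realized by some schedule. The weights, embeddings and decoder stay fixed, and $d=2$ suffices.

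### 4.2 Beyond finite data sets

A map $f$ between sequences is *causal* if $f_i$ depends only on $y_1,\dots,y_i$. For $b\ge1$, put

$$\gamma_b=\langle u_0,u_b\rangle,\qquad \beta_b=u_0^\top W(u_b-\gamma_bu_0).$$

**Theorem 4.3 (Universal approximation).** *Consider attention with $d\ge3$, under Assumption 3.1. Suppose that all $\beta_b,\gamma_b$ are nonzero and that the numbers $v_a/i$, for $1\le a\le q$ and $1\le i\le N$, are distinct. Fix a start token $y_1\in\mathbb H$ with all $y_1^a\neq0$, and let $(y_2,\dots,y_N)$ have a density on $\mathbb H^{N-1}$. Then, for every Borel causal map $f$ with values in $\mathbb H^N$ and every $\delta>0$, some schedule has output within $\delta$ of $f(Y)$ with probability at least $1-\delta$.*

The extra conditions on the weights again exclude only a null set.

*Proof outline.* Near the collapsed state, schedules with identity linear part generate flows of quadratic vector fields. These flows suffice to implement a causal look-up table. We contract the inputs, apply the table, and expand. See Appendix A.5. ∎

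### 4.3 Consequences for rank collapse and random weights

Recall the collapse metric $\mu(Y)=\|Y-\mathbf 1\mathbf 1^\top Y/N\|_F$, where the rows of $Y$ are the tokens.

**Corollary 4.4.** *Let Assumption 3.1 hold and let $R$ be admissible.*

1. *Every constant gain with $\lambda v_0\ge0$ makes $\mu$ decay exponentially on all sequences in $B_R$.*
2. *For almost every data set in $B_R^{\mathcal T}$, there is a periodic schedule, bounded by $\Lambda$, under which the data recur exactly and periodically. In particular, $\mu$ does not tend to zero on any sequence of at least two tokens.*
3. *For attention with $N\le d$ and almost every data set, a bounded schedule of depth $(d-1)T+O(1)$ makes the tokens of every sequence exactly orthonormal.*

*Proof.* Part 1 is inequality (5) in Appendix A.3. For part 2, take $\mathbf Z=\mathbf Y$ and repeat the schedule. For the SSM, the signs cancel after two periods. For part 3, choose an orthonormal basis contained in $\mathbb H$, and assign its $i$-th vector to every node at position $i$. ∎

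**Corollary 4.5 (Gaussian layers).** *Let $d$ be even, and let $V,W$ have independent standard Gaussian entries. Let $E$ be the span of the real eigenvectors of $V$. Then $\dim E/\sqrt{2d/\pi}\to1$ in probability. Almost surely on the event $\dim E\ge3$, Theorems 4.1–4.3 hold for tokens and embeddings in $E$, with $d$ replaced by $\dim E$.*

The proof is in Appendix A.6.

### 4.4 Tightness of the depth and necessity of a spectral condition

**Proposition 4.6.** *For any weights and any $\mathbf Y\in\mathcal X$, the targets reachable with fewer than $(d-1)T$ layers form a null set.*

*Proof.* For each $K<qT$, the reachable set is a smooth image of an open subset of $\mathbb R^K$ in a manifold of dimension $qT$. Changing signs adds finitely many copies of this null set. ∎

Some condition on $V$ is also needed. If $V=I$, each token stays in the span of its prefix. Non-real eigenvalues cause an obstruction that survives perturbation of the weights.

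**Proposition 4.7.** *Suppose that $V$ has real eigenvalues $s_1<s_2$ and an eigenvalue $s+\mathrm it$ with $s_1<s<s_2$ and $t^2>(s-s_1)(s_2-s)$. Then no nonempty open set of targets can be reached in its entirety from almost every input.*

*Proof.* Write $s=\theta s_1+(1-\theta)s_2$. For real $\lambda,m$, the inequality of arithmetic and geometric means gives

$$
|\lambda+ms_1|^{2\theta}|\lambda+ms_2|^{2-2\theta}\le(\lambda+ms)^2+m^2(s-s_1)(s_2-s)\le|\lambda+m(s+\mathrm it)|^2.
$$

Let $\ell_1,\ell_2,\ell$ be the corresponding left eigenvectors. Each layer multiplies the first token by $\lambda+M_{11}V$ and normalizes it. Hence $|\ell_1y_1|^\theta|\ell_2y_1|^{1-\theta}/|\ell y_1|$ never increases. Every open set contains a target at which this ratio is positive and finite. The inputs with a smaller ratio form a nonempty open set, and none of them reaches that target. ∎

## 5 Conclusion

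The skip strength of one frozen causal layer is enough to control a data set exactly. Each additional layer sets one more real number of the output, which is the best possible rate. Rank collapse is the mechanism: at the collapsed state the gains act on the coordinates in triangular order.

**Limitations and Future Work.** These are existence results. The schedules pass through a nearly collapsed state and may need high numerical precision, and we do not show that gradient descent finds them. Theorem 4.3 has no rate and covers only attention. Assumption 3.1 excludes linear time-invariant SSMs, and we do not treat gates or unmasked attention. It remains open whether the targets can range over the whole sphere, and whether the factor 2 in Theorem 4.2 can be removed.

## References

- A. Agrachev, C. Letrouit. Generic controllability of equivariant systems and applications to particle systems and neural networks. arXiv:2404.08289, 2024.
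- A. Alcalde, G. Fantuzzi, E. Zuazua. Exact sequence interpolation with transformers. arXiv:2502.02270, 2025.
- C. Amo Alonso, M. Pavone. Controllable AI: Generative models as dynamical systems that we can control. arXiv:2611.35180, 2026.
- F. Arangath Joseph, J. Sieber, M. N. Zeilinger, C. Amo Alonso. Lambda-skip connections: the architectural component that prevents rank collapse. arXiv:2410.10609, 2024.
- T. Bachlechner et al. ReZero is all you need: Fast convergence at large depth. arXiv preprint, 2020.
- C. Cuchiero, M. Larsson, J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.*, 2020.
- T. Dao, A. Gu. Transformers are SSMs. *ICML*, 2024.
- Y. Dong, J.-B. Cordonnier, A. Loukas. Attention is not all you need. *ICML*, 2021.
- A. Edelman, E. Kostlan, M. Shub. How many eigenvalues of a random matrix are real? *J. Amer. Math. Soc.* 7, 1994.
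- P. J. Forrester, T. Nagao. Eigenvalue statistics of the real Ginibre ensemble. *Phys. Rev. Lett.* 99, 2007.
- B. Geshkovski, P. Rigollet, D. Ruiz-Balet. Measure-to-measure interpolation using Transformers. arXiv preprint, 2024.
- M. L. J. Hautus. Controllability and observability conditions of linear autonomous systems. *Indag. Math.* 31, 1969.
- K. He, X. Zhang, S. Ren, J. Sun. Identity mappings in deep residual networks. *ECCV*, 2016.
- B. Jakubczyk, E. D. Sontag. Controllability of nonlinear discrete-time systems: A Lie-algebraic approach. *SIAM J. Control Optim.* 28, 1990.
- N. Karagodin, Y. Polyanskiy, P. Rigollet. Clustering in causal attention masking. *NeurIPS*, 2024.
- J. Liu, A. Andoni, D. Hsu. Fixed universal transformers. arXiv:2605.31423, 2026.
- S. Marcotte, J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.
- Á. Rodríguez Abella, J. P. Silvestre, P. Tabuada. The asymptotic behavior of attention in transformers. arXiv preprint, 2024.
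- X. Wu, A. Ajorlou, Y. Wang, S. Jegelka, A. Jadbabaie. On the role of attention masks and LayerNorm in transformers. arXiv:2405.18781, 2024.
- C. Yun et al. Are Transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

## A Appendix

### A.1 Preliminaries

We repeatedly use the following fact. A real-analytic function on a connected analytic manifold either vanishes identically or has a null zero set.

**Lemma A.1.** *Assumption 3.1 and the conditions on the weights in Theorem 4.3 hold for almost every $(V,W)$ such that $V$ has real spectrum.*

*Proof.* Part 1 excludes a null set. Where it holds, the eigenvalues and eigenlines are local coordinates for $V$.

The values $m,\rho$ depend only on $W$ and $u_0$. We have $m>0$ for attention, and $m=u_0^\top Wu_0\neq0$ almost everywhere for the SSM. The rest of part 2 excludes finitely many hyperplanes of eigenvalues.

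For part 3, take a unit vector $w\perp u_0$ in $\operatorname{span}(u_0,u_1)$. The difference between the values of $M_{ii}$ at $y_i=w$ and at $y_i=u_0$ is analytic in $W$. In both architectures it is nonzero at $W=ww^\top$.

Each condition of Theorem 4.3 excludes the zeros of a nonzero analytic function of the eigenvalues, the eigenlines or $W$. ∎

**Normalization.** Dividing $V$ and $\lambda$ by $v_0$ changes the network output by at most a global sign. Each construction below lets us choose that sign. We therefore take $v_0=1$ whenever Assumption 3.1 is in force, and put $\kappa=|v_1|<1$. Let $E_a=\operatorname{span}(u_0,\dots,u_a)$.

**Homogeneous extension.** Write $\tau\preceq\nu$ if $\tau$ is $\nu$ or an ancestor of $\nu$. Let $\pi$ normalize every token. For nonzero tokens, define

$$
F_\nu(\mathbf Y)=\|y_\nu\|\,V\sum_{\tau\preceq\nu}M_{\nu\tau}(\pi\mathbf Y)\,\frac{y_\tau}{\|y_\tau\|}.
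$$

This function is positively homogeneous of degree one in $y_\nu$ and of degree zero in each other token. Moreover,

$$\Phi_\lambda\circ\pi=\pi\circ(\lambda\,\mathrm{id}+\mathbf F). \tag{2}$$

The Jacobian $\mathbf J$ of $\mathbf F$ is block triangular. Its diagonal blocks $J_\nu=\partial F_\nu/\partial y_\nu$ satisfy $J_\nu y_\nu=F_\nu$. Consequently, if $\det(\lambda+J_\nu)\ne0$, then $\tilde y_\nu\neq0$ and $y_\nu\mapsto\tilde y_\nu/\|\tilde y_\nu\|$ is a local diffeomorphism of the sphere.

**Lemma A.2.** *Let $\nu$ be a non-root node whose ancestors are fixed and collapsed. Let $\lambda\in\mathbb R$ satisfy $\lambda+\rho\neq0$ for at least one of the two collapsed sequences given by $y_\nu=\pm u_0$. Then $\det(\lambda+J_\nu)$ is not identically zero in $y_\nu$.*

*Proof.* Write $y=y_\nu$. Then $F_\nu=m(y)Vy+c(y)u_0$, where $m(y)=M_{\nu\nu}$ and $c$ is a scalar function. For $y\in E_1$, the matrix $J_\nu-m(y)V$ has range in $E_1$. Hence

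$$
\det(\lambda+J_\nu)=\det\big((\lambda+J_\nu)|_{E_1}\big)\prod_{b\ge2}(\lambda+v_bm(y)).
$$

By part 3 of the assumption, no factor in the product vanishes identically on the unit circle of $E_1$.

Suppose that the first determinant does. Then $\tilde y_\nu$ and its derivative along the circle are linearly dependent. At one of the points $\pm u_0$, the vector $\tilde y_\nu$ is a nonzero multiple of $u_0$, so it remains a multiple of $u_0$ nearby. Its $u_1$-coordinate $(\lambda+v_1m(y))y^1$ therefore vanishes on an arc. By analyticity $m$ is constant on the circle, a contradiction. ∎

### A.2 Exact Rank Collapse in $qT$ Layers

**Proposition A.3.** *Let $n=qT$. For almost every $\mathbf Y\in\mathcal X$, there is a schedule $\lambda^*\in\mathbb R^n$ with $|\lambda_k^*|\le\max_i\sup|M_{ii}|$ whose output is collapsed. The map from schedules to outputs is a local diffeomorphism at $\lambda^*$.*

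*Proof.* Order the nodes so that ancestors come first. List the coordinates $y_\nu^a$, $a\geq1$, node by node, with $a$ decreasing from $q$ to $1$ within each node. Call them $z_1,\dots,z_n$. They are local coordinates near every collapsed configuration.

For $z_k=y_\nu^a$, put $g_k=v_aM_{\nu\nu}$. By (1),

$$
z_k(\Phi_\lambda\mathbf Y)=\frac{(\lambda+g_k)z_k+v_a\sum_{\tau\prec\nu}M_{\nu\tau}y_\tau^a}{\|\tilde y_\nu\|}. \tag{3}
$$

Every $y_\tau^a$ in the sum precedes $z_k$ in the list. So the set $\mathcal S_k=\{z_1=\dots=z_k=0\}$ is invariant under every layer. Moreover,

$$\psi_k(\mathbf Y)=\Phi_{-g_k(\mathbf Y)}(\mathbf Y)$$

maps $\mathcal S_{k-1}$ into $\mathcal S_k$ wherever it is defined. Here $\mathcal S_0=\mathcal X$.

*Claim.* Outside a closed null subset of $\mathcal S_{k-1}$:

- (a) $z_k\neq0$, and $g_l\neq g_k$ for all $l<k$;
- (b) $\psi_k$ is defined and is a submersion into $\mathcal S_k$.

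Let $z_k=y_\nu^a$. On a connected component of $\mathcal S_{k-1}$, the nodes before $\nu$ are fixed at $\pm u_0$. The token $y_\nu$ ranges over the unit sphere of $E_a$, and later tokens are free. It suffices to check each of finitely many analytic nonvanishing conditions at one point of the component.

For (a), the coordinate $z_k$ is not identically zero. If $z_l=y_\nu^b$ with $b>a$, then $g_l-g_k=(v_b-v_a)M_{\nu\nu}$, which is nonzero at $y_\nu=u_0$. If $z_l$ belongs to an earlier node, then $g_l$ is constant on the component. In that case $\nu$ is not the root, so $g_k$ is nonconstant by part 3 of the assumption.

For (b), the gain $-g_k$ depends only on $y_\nu$, the first free token. The differential of $\psi_k$ is therefore block triangular, and we can examine the nodes separately. At $y_\nu=u_0$, the gain is $-v_am$ for a collapsed value $m$.

- *An earlier node $\tau$.* At $y_\nu=u_0$ we have $\tilde y_\tau=(\rho_\tau-v_am)y_\tau$, which is nonzero by part 2 of the assumption.
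- *The node $\nu$.* The vector $\tilde y_\nu$ lies in $E_{a-1}$. For $1\le b<a$, its $u_b$-coordinate is $(v_b-v_a)M_{\nu\nu}y_\nu^b$. At $y_\nu=u_0$ it equals $(\rho_\nu-v_am)u_0\neq0$, and together with its first derivatives it spans $E_{a-1}$. This is the condition for its normalization to be a submersion.
- *A later node $\tau$.* Set all other free tokens to $u_0$. By Lemma A.2 and part 2 of the assumption, some $y_\tau$ gives $\det(-v_am+J_\tau)\ne0$.

This proves the claim.

Submersions pull null sets back to null sets. Hence, for almost every $\mathbf Y_0=\mathbf Y$, the trajectory $\mathbf Y_k=\psi_k(\mathbf Y_{k-1})$ avoids all the exceptional sets. Fix such a $\mathbf Y$ and put $\lambda_k^*=-g_k(\mathbf Y_{k-1})$. The output $\mathbf Y_n\in\mathcal S_n$ is collapsed.

Now regard the gains as free parameters, and let $O(\lambda_1,\dots,\lambda_n)$ be the output. This map is smooth near $\lambda^*$. If only $\lambda_k$ varies, the state stays in $\mathcal S_{k-1}$ from layer $k-1$ onwards. Thus $\partial z_l(O)/\partial\lambda_k=0$ for $l<k$.

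On $\mathcal S_{k-1}$, the sum in (3) vanishes, so each layer just multiplies $z_k$ by a factor. The factor at layer $k$ vanishes at $\lambda_k^*$. Writing $r_j>0$ for $\|\tilde y_\nu\|$ at layer $j$, we obtain

$$
\frac{\partial z_k(O)}{\partial\lambda_k}(\lambda^*)=\frac{z_k(\mathbf Y_{k-1})}{r_k}\prod_{j>k}\frac{(g_k-g_j)(\mathbf Y_{j-1})}{r_j}.
$$

This is nonzero by (a). The Jacobian is triangular and invertible. ∎

### A.3 Reversing the Collapse and Proof of Theorem 4.1

**Lemma A.4 (Sign alignment).** *For attention, every collapsed configuration can be sent in $N$ layers to the configuration with all tokens $u_0$, and also to its negative. The gains satisfy $|\lambda|\le2$, and the network is a local diffeomorphism at the given configuration.*

*Proof.* On a collapsed sequence, $\tilde y_i=(\lambda+\rho_i)y_i$. Here $\rho_i\le1$, with equality exactly when $y_1=\dots=y_i$.

Choose $\theta\in(0,1)$ larger than every value $\rho<1$ and different from every $v_am$. The gain $-\theta$ preserves the initial run of equal tokens and flips all later tokens. So it lengthens the run unless the sequence is already constant. After $N-1$ layers, all tokens equal the root. A last gain $\pm2$ sets the global sign.

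By (3), each layer has a triangular Jacobian with nonzero diagonal entries $(\lambda+v_am)/\|\tilde y_\nu\|$. ∎

On $\mathbb H$ we use the chart $x_{ia}=y_i^a/y_i^0$. Let $|x|$ denote the maximum norm, so that $B_R^N$ is the box $|x|\le R$. Put

$$P_{ij}(x)=M_{ij}\,y_j^0/y_i^0,\qquad \rho_i(x)=\sum_{j\le i}P_{ij}(x).$$

In this chart the layer $x\mapsto x'$ is

$$
(\lambda+\rho_i(x))\,x'_{ia}=\lambda x_{ia}+v_a\sum_{j\le i}P_{ij}(x)\,x_{ja}. \tag{4}
$$

If $\lambda+\rho_i(x)\ne0$, the output token is the point of $\mathbb H$ with coordinates $x_i'$, multiplied by the sign of $\lambda+\rho_i(x)$. By the sign symmetries of the layer, we may iterate (4) for the SSM whenever these factors are nonzero. For attention we may do so when they have a common sign in each layer.

For admissible $R$, the entries $P_{ij}$ with $j\le i$ are positive on the box, and $\rho_i$ is bounded away from zero. For $\lambda\ge0$, equation (4) gives the uniform contraction

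$$
|x'|\le\max_i\frac{\lambda+\kappa\rho_i(x)}{\lambda+\rho_i(x)}\,|x|. \tag{5}
$$

**Lemma A.5 (Magnification).** *Let $R$ be admissible. For every $\varepsilon>0$, there are a schedule and a causal map $\Gamma$ from $\{|x|\le R\}$ into $\{|x|\le\varepsilon\}$ such that the schedule sends $\Gamma(x)$ to $x$. The length of the schedule and a bound on its gains are independent of $\varepsilon$. For attention, all output tokens carry one sign, independent of $x$ and $\varepsilon$.*

*Proof.* We construct preimages, starting from the output.

*Step 1: from radius $R$ to any fixed radius $r$.* Choose an admissible $R'>R$, and take $\lambda=-\Lambda_0$ with $\Lambda_0$ large. On the box of radius $R'$, the map (4) is the identity plus $O(1/\Lambda_0)$ in $C^1$. By the contraction principle, each $x'$ with $|x'|\le R$ has a unique preimage $x$ in that box. It depends continuously and causally on $x'$.

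At an entry $(i,a)$ attaining $|x|$, equation (4) gives

$$
|x'|\ge\frac{\Lambda_0-\kappa\rho_i(x)}{\Lambda_0-\rho_i(x)}\,|x|.
$$

The factor is uniformly greater than one. So a fixed number of preimages brings the whole box into $\{|x|\le r\}$. All factors $\lambda+\rho_i$ in this step are negative.

*Step 2: from radius $r$ to radius $\varepsilon$.* Let $\rho_i^*=\rho_i(0)$. For attention, these numbers all equal $1$. For the SSM, they equal $u_0^\top Wu_0\sum_{l=0}^{i-1}\alpha^l$ and are distinct. Group the positions into blocks with equal $\rho_i^*$. This gives one block for attention and $N$ blocks for the SSM.

We take one preimage for each block, in increasing order of position. For the block ending at position $k$, we use $\lambda=-\rho_k^*+\eta$, with $\eta>0$ small.

The matrices $-\rho_k^*+v_aP(0)$ are triangular and invertible, by part 2 of the assumption. The implicit function theorem therefore solves (4) for $x$ near zero, uniformly for small $x'$ and $\eta$. The solution satisfies $|x|=O(|x'|)$, and it is causal by local uniqueness. All successive preimages are thus $O(r)$. Here and below, the constants do not depend on $r$ or $\eta$.

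Suppose inductively that the rows of $x'$ in earlier blocks are $O(r\eta)$. Inverting $\lambda+v_aP(x)$ on the first $k$ rows gives

$$
|x_{\le k}|=O\Big(\max_{i\le k}|\lambda+\rho_i(x)|\,|x_i'|\Big)\le O(r\eta)+O(r)\big(\eta+|x_{\le k}|\big).
$$

For small $r$, this yields $|x_{\le k}|=O(r\eta)$ and completes the induction.

In the current block, $\lambda+\rho_i(x)=\eta(1+O(r))>0$. In any other block, it equals $\rho_i^*-\rho_k^*+O(r+\eta)\neq0$. So the forward layers are defined at these preimages, with a common sign for attention.

Fix $r$ small enough for these estimates. The final preimage is $O(r\eta)$, which is at most $\varepsilon$ for small $\eta$. ∎

*Proof of Theorem 4.1.* Take $\mathbf Y$ as in Proposition A.3. For attention, append the layers of Lemma A.4, choosing the global sign that Lemma A.5 requires.

Let the first $qT$ gains vary within distance one of $\lambda^*$. By the inverse function theorem, there is an $\varepsilon>0$ such that we reach every configuration with chart coordinates at most $\varepsilon$. For attention it has the chosen sign, and for the SSM it has some fixed pattern of signs.

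Apply Lemma A.5 with this $\varepsilon$. Since $\Gamma$ is causal, applying it along the paths of $\mathbf Z$ defines a single configuration on the tree. Steer to that configuration and append the magnifying schedule. The number of appended layers and the bounds on all gains depend only on the layer, $N$ and $R$. ∎

### A.4 Proof of Theorem 4.2

Call $\mathbf Y$ *cyclic* if the vectors $\mathbf J^j\mathbf Y$, $j\ge0$, span $\mathbb R^{dT}$, where $\mathbf J$ is evaluated at $\mathbf Y$. This is an open condition. By the Hautus test, it holds exactly when no complex left eigenvector of $\mathbf J$ annihilates $\mathbf Y$.

**Step 1: a cyclic configuration reaches an open set in $qT$ layers.** Differentiating (2) gives

$$
\partial_\lambda\Phi_\lambda(\mathbf Y)=\mathrm d\Phi_\lambda\,Z_\lambda,\qquad Z_\lambda=\mathrm d\pi\,(\lambda+\mathbf J)^{-1}\mathbf Y.
$$

Expand the resolvent in powers of $1/\lambda$. If $\mathbf Y$ is cyclic, this shows that the vectors $Z_\lambda$ with $\lambda>\lambda_0$ span the tangent space of $\mathcal X$, for every large $\lambda_0$.

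Suppose that a schedule of length $k<qT$ ends at a cyclic configuration, and that its derivatives in the gains span a $k$-dimensional space $\mathcal R$. Choose $\lambda$ with $Z_\lambda\notin\mathcal R$, so large that $\mathrm d\Phi_\lambda$ is invertible and the next configuration is still cyclic. The derivatives of the longer schedule span $\mathrm d\Phi_\lambda(\mathcal R+\mathbb RZ_\lambda)$, which has dimension $k+1$. After $qT$ layers, the reachable set has interior.

Together with Theorem 4.1 and Lemma A.1, this reduces the proof to showing that the embedded words are cyclic for almost all parameters.

**Step 2: two conditions that imply cyclicity.** Let $\mathbf J^\nu$ and $\mathbf Y^\nu$ be the restrictions to the path ending at $\nu$. Consider the following conditions.

- (P) For $\nu\neq\tau$, the blocks $J_\nu$ and $J_\tau$ have no common eigenvalue.
- (Q) For each $\nu$, no left eigenvector of $\mathbf J^\nu$ with eigenvalue in the spectrum of $J_\nu$ annihilates $\mathbf Y^\nu$.

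Let $\ell$ be a left eigenvector of $\mathbf J$. If $\nu$ is $\preceq$-maximal in its support, then $\ell_\nu$ is a left eigenvector of $J_\nu$ with the same eigenvalue. By (P), there is only one such node. So $\ell$ is supported on its path, and (Q) gives $\ell\mathbf Y\ne0$.

We now let $(V,W,e,p)$ range over all real values with every $e_\sigma+p_i\neq0$, without any spectral restriction. This set is connected and open, and $\mathbf J,\mathbf Y$ are analytic on it.

**Step 3: (P) holds almost everywhere.** Write $J_\nu=VH_\nu$, where $H_\nu$ does not depend on $V$. We first show that the matrices $H_\nu$ are almost everywhere invertible and pairwise distinct. One example suffices for each condition. Take $W,u_0,u_1$ from any layer satisfying Assumption 3.1. The vectors $p_i$ let us prescribe the tokens on any one path.

If all tokens on the path equal $u_0$, the eigenvalues of $H_\nu$ are $m$ and $\rho$, and both are nonzero.

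Let $\nu$ be at position $i\ge2$. Vary the token $y_j$ at one position $2\le j\le i$, keeping the others at $u_0$. The $u_1$-coordinate of $H_\nu y_i$ is $M_{ij}y_j^1$. We claim that $H_\nu$ is nonconstant.

- If $j<i$, then $y_i=u_0$ is fixed, and this coordinate is nonconstant because $M_{ij}\ne0$ at $y_j=u_0$.
- If $j=i$, a constant $H_\nu$ would make $M_{ii}y_i^1$ linear on the unit circle of $E_1$ and zero at $u_0$. Then $M_{ii}$ would be constant there, which is excluded.

If $\tau$ is at a smaller position than $\nu$, then $H_\nu$ depends on $p_i$ and $H_\tau$ does not. If they are at the same position, their words differ at some position $j\geq2$. Take $p_j=0$ and $p_l=tu_0$ for $l\neq j$, and let $t\to\infty$. All tokens outside position $j$ tend to $u_0$, while the two tokens at position $j$ can be chosen independently. In both cases $H_\nu\neq H_\tau$ for some parameters.

Now fix invertible $H\neq H'$. The polynomial $\det(s-VH)$ is irreducible in $\mathbb C[s,V]$, since a linear change of variables turns it into the generic determinant. The same holds for $H'$. Both polynomials are monic in $s$, and they differ because $\operatorname{tr}VH\not\equiv\operatorname{tr}VH'$. Their resultant in $s$ is therefore a nonzero polynomial in $V$. This proves (P) almost everywhere.

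**Step 4: (Q) holds almost everywhere.** Condition (Q) fails at $\nu$ exactly when $\det(s-J_\nu)$ and all maximal minors of $[\,\mathbf J^\nu-s\mid\mathbf Y^\nu\,]$ have a common root. Equivalently, the resultant of $\det(s-J_\nu)$ with every linear combination of the minors vanishes. This is an analytic condition, so one example again suffices.

Take a layer satisfying Assumption 3.1. Put all ancestors of $\nu$ at $u_0$, and write $y=y_\nu$.

The block of an ancestor $\tau$ has eigenvalues $v_am_\tau$, $a\geq1$, and $\rho_\tau$. All of these differ from the value of $\rho_\nu$ at $y=-u_0$. For $v_am_\tau$ this is part 2 of the assumption. For $\rho_\tau$, we have $\rho_\nu<1=\rho_\tau$ for attention and $\rho_\nu>\rho_\tau$ for the SSM. By Lemma A.2, for almost every $y$, the spectrum of $J_\nu$ avoids those of its ancestors.

Next, $y$ is cyclic for $J_\nu$ for almost every $y$. To see this, take $y=u_0+\epsilon\sum_{a\ge1}u_a$, which homogeneity allows. Let $m,\rho$ be the values at $\epsilon=0$, and put $w=(J_\nu-\rho)y=F_\nu-\rho y$. Modulo $u_0$,

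$$w=\epsilon\sum_{a\ge1}(v_am-\rho)u_a+O(\epsilon^2).$$

At $\epsilon=0$, the matrix $J_\nu$ preserves $\mathbb Ru_0$ and acts as $mV$ on the quotient. Hence

$$
\epsilon^{-q}\det[y,J_\nu y,\dots,J_\nu^qy]=\epsilon^{-q}\det[y,w,J_\nu w,\dots,J_\nu^{q-1}w]
$$

converges to a nonzero multiple of the Vandermonde determinant of the distinct numbers $v_am$.

Choose $y$ with both properties. Let $\ell$ be a left eigenvector of $\mathbf J^\nu$ whose eigenvalue belongs to $J_\nu$. The disjointness of the spectra gives $\ell_\nu\neq0$, and then cyclicity gives $\ell_\nu y\ne0$.

For an ancestor $\tau$, consider the vector equal to $u_0$ at $\tau$ and zero elsewhere. By homogeneity, it is a right eigenvector of $\mathbf J^\nu$ with eigenvalue $\rho_\tau$. So $\ell$ annihilates it. Thus $\ell\mathbf Y^\nu=\ell_\nu y\neq0$, which proves (Q). ∎

### A.5 Proof of Theorem 4.3

We work in the chart (4), and write $x_a\in\mathbb R^N$ for the $a$-th column of $x$.

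**Step 1: expansion at the collapsed state.** The matrix $P_0=P(0)$ has entries $1/i$ for $j\le i$. The lower triangular matrix $L_{ij}=\binom{i-1}{j-1}$ satisfies $P_0L=L\operatorname{diag}(1/j)$. In the coordinates $\xi_a=L^{-1}x_a$, the layer is

$$
\xi_a'=L^{-1}A_aL\,\xi_a,\qquad A_a=(\lambda+\operatorname{diag}\rho)^{-1}(\lambda+v_aP).
$$

Its linear part $D_\lambda$ is diagonal, with entries $t_{ia}=(\lambda+v_a/i)/(\lambda+1)$.

Since $1/y_i^0=1+\sum_b\gamma_bx_{ib}+O(|x|^2)$, we have, to first order,

$$
\rho_i=1+\sum_b\gamma_b\big((I-P_0)x_b\big)_i,\qquad
P_{ii}=\frac1i\Big(1+\sum_b\beta_b\big((I-P_0)x_b\big)_i\Big).
$$

We need two quadratic coefficients of $\xi'_{ia}$. Let $b\neq a$ and $2\le k\le i$.

- (a) The $i$-th diagonal entry of $L^{-1}A_aL$ is $(\lambda+v_aP_{ii})/(\lambda+\rho_i)$. At $\lambda=-v_a/i$, the coefficient of $\xi_{ia}\xi_{kb}$ is therefore
$$\frac{v_a\beta_b(1-1/k)L_{ik}}{i(\lambda+1)}\neq0.$$
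- (b) The first column of $L$ is $\mathbf 1$, and $(A_a\mathbf 1)_i=(\lambda+v_a\rho_i)/(\lambda+\rho_i)$. The coefficient of $\xi_{1a}\xi_{ib}$ is therefore
$$h(\lambda)=\gamma_b\Big(1-\frac1i\Big)\frac{\lambda(v_a-1)}{(\lambda+1)^2}.$$

**Step 2: reachable quadratic vector fields.** The linear part of a schedule has entries $p(v_a/i)/p(1)$, where $p(s)=\prod_k(\lambda_k+s)$.

Every invertible diagonal matrix arises in this way. Indeed, interpolate its entries at the distinct nodes $v_a/i$, and the value $1$ at the node $1$, by a polynomial of minimal degree. Then add a large multiple of the polynomial whose simple roots are these nodes. The result has the same values and only real roots.

Write the map of a schedule $w$ with invertible linear part as

$$\phi_w(\xi)=D_w\big(\xi+Q_w(\xi)\big)+O(|\xi|^3),$$

with $Q_w$ quadratic. Put $D^*Q=D^{-1}Q(D\,\cdot)$. The schedule $w$ followed by $w'$ has quadratic part $Q_w+D_w^*Q_{w'}$.

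Call $w$ a *loop* if $D_w=I$. Let $\mathcal Q$ be the closure of $\{tQ_w:t\ge0,\ w\text{ a loop}\}$. Quadratic parts of loops add, so $\mathcal Q$ is a convex cone.

Insert $n$ copies of a loop $w$ between schedules with linear parts $D$ and $D^{-1}$. The result is a loop with quadratic part $nD^*Q_w+O(1)$. Thus $\mathcal Q$ is invariant under every $D^*$. Taking $D=-I$ shows that $\mathcal Q$ is a linear space.

The action of $D^*$ multiplies a monomial field $\xi_r\xi_s\partial_l$ by the character $D_rD_s/D_l$. By invariance, $\mathcal Q$ contains the component of each of its elements along each character.

If $D_w=D_{w'}$, then $Q_w-Q_{w'}\in\mathcal Q$, because the same schedule completes both to loops. Fix a schedule with linear part $-I$ and quadratic part $Q_-$. Composing it with one layer in the two possible orders gives

$$
2Q_\lambda+D_\lambda^*Q_--Q_-\in\mathcal Q \tag{6}
$$

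whenever $D_\lambda$ is defined and invertible.

Multiply (6) by $t_{ia}$ and let $\lambda\to-v_a/i$. Only the component $\partial_{ia}$ survives. The contribution of $Q_-$ contains no monomial divisible by $\xi_{ia}$, since $t_{ia}\to0$. Distinct monomials in one component have distinct characters. By (a),

$$\xi_{ia}\xi_{kb}\,\partial_{ia}\in\mathcal Q\qquad(b\neq a,\ 2\le k\le i).$$

For $i\ge2$ and $b\ne a$, the field $\xi_{1a}\xi_{ib}\partial_{ia}$ is the only quadratic monomial field with its character. Its coefficient in (6), multiplied by $t_{ia}$, is

$$2h(\lambda)+c\,(t_{1a}t_{ib}-t_{ia}),$$

where $c$ is its coefficient in $Q_-$. At $\lambda=0$ this equals $c\,v_a(v_b-1)/i$, which is nonzero if $c\ne0$. If $c=0$, the expression is $2h\not\equiv0$. Hence this field also lies in $\mathcal Q$.

**Step 3: maps realized at small scale.** Let $\mathcal G$ consist of the continuous maps $G$ of $\mathbb R^{N\times q}$ with the following property. Given a compact set and a tolerance, for all sufficiently small $\varepsilon$, some schedule makes $\varepsilon^{-1}\phi_w(\varepsilon\zeta)$ approximate $G(\zeta)$ on that set. We also require each factor $\lambda+\rho_i$ along the way to have the sign of $\lambda+1$.

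The class $\mathcal G$ is closed under composition and locally uniform limits. It contains all invertible diagonal maps, and hence all diagonal maps.

For a loop $w$,

$$\varepsilon^{-1}\phi_w(\varepsilon\zeta)=\zeta+\varepsilon Q_w(\zeta)+O(\varepsilon^2).$$

Repeating the loop $\lfloor t/\varepsilon\rfloor$ times is a convergent Euler scheme for the flow of $Q_w$. The sign condition holds because the gains take finitely many values, none equal to $-1$, and the state stays $O(\varepsilon)$. By continuous dependence on the vector field, $\mathcal G$ contains the flow of every complete field in $\mathcal Q$. In particular, for all real $s$, it contains

$$
\zeta_{ia}\mapsto e^{s\zeta_{kb}}\zeta_{ia}\qquad\text{and}\qquad \zeta_{ia}\mapsto\zeta_{ia}+s\,\zeta_{1a}\zeta_{ib},
$$

with the other entries unchanged.

Conjugating the second map by maps of the first kind multiplies its increment by an exponential. Composing such maps adds their increments. By the Stone–Weierstrass theorem, $\mathcal G$ contains

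$$
\zeta_{ia}\mapsto\zeta_{ia}+\zeta_{1a}\zeta_{ib}\,\varphi\big((\zeta_{kc})_{2\le k\le i,\ c\neq a}\big) \tag{7}
$$

for every continuous $\varphi$, every $i\geq2$ and every $b\neq a$.

**Step 4: table look-up.** Let the first row of $\zeta$ be fixed with nonzero entries, and let the other rows have a compactly supported density. We claim that every bounded Borel causal map $g$ is a limit in probability of elements of $\mathcal G$.

Take a fine grid, and shrink its intervals so that they are closed, disjoint and avoid zero. An *$i$-cell* is a product of such intervals over all entries in rows $2,\dots,i$. Up to arbitrarily small errors in value and probability, the input lies in finitely many $N$-cells and $g_i$ is constant on each $i$-cell. After a small perturbation, the values of $g_{i2}$ on different $i$-cells are distinct and nonzero.

Carry out the following operations in order, each for all $i\geq2$.

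1. Using (7) with $b=2$, add to $\zeta_{i1}$ a large multiple of a positive integer label. The label records the intervals occupied by columns $2,\dots,q$ in rows $2,\dots,i$. Now $(\zeta_{21},\dots,\zeta_{i1})$ has nonzero entries, and it lies in disjoint compact sets for different $i$-cells.
2. For $a\ge2$, set $\zeta_{ia}$ to zero by a diagonal map. Then write $g_{ia}$ into it, using (7) with $b=1$. Now $\zeta_{i2}$ is nonzero and identifies the original $i$-cell.
3. Set $\zeta_{i1}$ to zero and write $g_{i1}$ into it, using (7) with $b=2$.

Each required $\varphi$ is continuous on a compact set on which $\zeta_{1a}\zeta_{ib}\neq0$, so it extends continuously. A final diagonal map sets the first row to the constant $g_1$. This proves the claim.

**Step 5: entering and leaving the small scale.** After discarding a small probability and truncating each $f_i$, we may assume that inputs and targets lie in some $B_R$.

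To enter, apply a large positive gain repeatedly. By (5), the box moves into an arbitrarily small neighborhood of zero. Each layer is $C^1$-close to the identity, so it is injective on prefixes of every length.

Next, let $\phi$ be the map of a schedule with linear part $I/2$. On a small complex neighborhood of zero, $|\phi^n(\xi)|\le0.6^n|\xi|$. Consecutive terms of the sequence $2^n\phi^n$ therefore differ by $O(0.72^n|\xi|^2)$. The sequence converges uniformly to a causal analytic map whose derivative at zero is $I$.

With $\varepsilon=2^{-n}$, these layers thus send $x$ to $\varepsilon(\mathrm{In}(x)+o(1))$, uniformly on the box. The map $\mathrm{In}$ is a causal diffeomorphism onto its image, with causal inverse. It acts on the first row by an invertible diagonal map, because $P_{11}=\rho_1=1$. So $\mathrm{In}(x)$ has a law of the type required in Step 4.

To leave, use the gain $\lambda=-1+\varepsilon$. By (4), the point $\xi=\varepsilon\zeta$ is sent, as $\varepsilon\to0$, to

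$$
x'_{ia}=\frac{\big((v_aP_0-I)L\zeta_a\big)_i}{1+\sum_b\gamma_b\big((I-P_0)L\zeta_b\big)_i}.
$$

The convergence is uniform near $\zeta=0$, where the denominators are positive. The limit is a causal local diffeomorphism, so its image contains a box of some radius $r$.

Append the layers from Step 1 of Lemma A.5 for this $r$. The resulting limit map has a continuous causal right inverse $\Gamma$ on $\{|x|\le R\}$. The convergence is uniform near the image of $\Gamma$.

Finally, apply Step 4 to $g=\Gamma\circ f\circ\mathrm{In}^{-1}$, with $f$ written in the chart. Place the resulting schedule between the entry and exit schedules, and take $n$ large. The output approximates $f$ in probability, up to one global sign. If needed, a last large negative gain corrects that sign, since $\Phi_\lambda\to-\mathrm{id}$ uniformly as $\lambda\to-\infty$. ∎

### A.6 Proof of Corollary 4.5

The number of real eigenvalues of $V$ has mean asymptotic to $\sqrt{2d/\pi}$ (Edelman et al., 1994). For even $d$, its variance is asymptotic to $(2-\sqrt2)\sqrt{2d/\pi}$ (Forrester and Nagao, 2007). Chebyshev's inequality gives the first claim.

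The layer preserves $E$. If the columns of $Q$ form an orthonormal basis of $E$, the restricted layer has weights $(Q^\top VQ,Q^\top WQ)$, and its value matrix has real spectrum.

Near a matrix $V$ with simple spectrum, choose $Q$ as a smooth function of $E$. Adding a small matrix $QXQ^\top$ to $V$ leaves $E$ unchanged and adds $X$ to $Q^\top VQ$. The same perturbation of $W$ adds $X$ to $Q^\top WQ$. So the restriction map is a submersion. The restricted weights therefore almost surely avoid the null sets excluded in Lemma A.1 and, by Fubini's theorem, in Theorem 4.2. ∎
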